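# Exact Stability Conditions and Uniform Rates for Linear-Convex Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback optimization steers a plant to an optimal steady state by placing a gradient method in the loop. Its stability is usually certified by timescale separation or by Zames–Falb multipliers, and both tests are only sufficient. We give necessary and sufficient conditions for a fixed linear plant with smooth convex costs and convex input constraints. The plant and the controller filter must have invertible state matrices, the filter must have DC gain $-\varepsilon I$ with $\varepsilon>0$, and the cost class must be uniformly smooth and closed under translation, affine terms, rescaling and limits. Stability and convergence for all solvable problems in the class are then equivalent to a dissipation inequality over a finite window. They imply uniform $O(1/t)$ decay of the cost gap and the optimality residual, and finite trajectory length. For the unconstrained gradient-flow controller with a stable plant and an output cost, finite polynomial tests certify every gain below the exact margin. This margin can exceed that of every Zames–Falb multiplier, and it can be infinite when the recent LMI bound of Jakob and Iannelli is finite.

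## I. Introduction

The best operating point of an engineering system often depends on disturbances that are not measured. Feedback optimization finds this point online, by evaluating cost gradients at the measured output and integrating them [2]–[5]. The plant dynamics then become part of the algorithm, and a large gain may destabilize the loop.

The classical remedy is to make the optimizer slow [2], [3]. Recent discrete-time results of this kind give linear rates under strong convexity or quadratic growth [6]. For linear time-invariant (LTI) plants, integral quadratic constraints allow larger gains [4]. The closest work to ours is that of Jakob and Iannelli [1]. For a stable plant and a convex output cost, they derive a Zames–Falb linear matrix inequality (LMI) whose gain bound dominates the timescale-separation bound [1, Prop. 4, Cor. 5]. Their convergence statement is asymptotic and uses additional rank and strictness conditions. They also introduce two dynamic projected controllers.

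Three questions remain. First, what is the true stability margin? For discrete-time Lur'e systems, Zames–Falb multipliers are exact if the plant may be replicated arbitrarily often [7], but not for a fixed plant [8]. Second, how fast does the loop converge for merely convex costs, at gains that no multiplier certifies? Third, is the total actuator movement finite? Convergent convex gradient flows in finite dimension have finite length [9], [10], but Nesterov's flow can converge along a path of infinite length [11].

Under the assumptions of Section II, our contributions are as follows.

1. We characterize stability over a class of convex problems for the given plant. The result covers the gradient-flow controller and both projected architectures of [1], without equality constraints. It needs neither strong convexity nor a rank condition.
2. We show that this stability property implies uniform $O(1/t)$ rates and finite trajectory length, and that it survives small changes of the system matrices.
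3. We give a complete hierarchy of finite tests. In the setting of [1, Prop. 4], it reaches the exact margin from below. Two examples separate this margin from the multiplier bounds.

Our constants are not explicit and may depend on the dimension. We make no efficiency claim for the hierarchy.

**Organization.** Section II describes the closed loop, and Section III states the main theorem. Section IV compares the exact margin with multiplier bounds. Sections V and VI contain examples and conclusions. The longer proofs are in the Appendix.

**Notation.** Norms are Euclidean, and $\operatorname{He}Y=(Y+Y^*)/2$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For closed proper convex $h$, the proximal map is $\mathcal P_h=(I+\partial h)^{-1}$. The Moreau envelope $\operatorname{env}_h(\sigma)=\min_v\{h(v)+\frac12\|v-\sigma\|^2\}$ has gradient $I-\mathcal P_h$. We write $|\partial h|(v)=\operatorname{dist}(0,\partial h(v))$.

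## II. Problem Formulation

### A. The Plant and the Class of Costs

Consider the finite-dimensional plant
$$\dot x=Ax+Bu+B_ww,\qquad y=Cx+Du+D_ww,\tag{1}$$
with $u\in\mathbb R^{n_u}$, constant $w$, and invertible $A$. Let $G(s)$ be its transfer matrix from $u$ to $y$. The steady-state maps are $\Pi_{xu}=-A^{-1}B$, $\Pi_{xw}=-A^{-1}B_w$, $\Pi=G(0)$ and $\Pi_{yw}=D_w+C\Pi_{xw}$. The optimal steady-state problem is to minimize
$$F=f+h,\qquad f(u)=\Phi_1(u)+\Phi_2(\Pi u+\Pi_{yw}w).\tag{2}$$
Here $\Phi_1,\Phi_2$ are smooth and convex, and $h$ is closed, proper and convex. An input constraint corresponds to an indicator function $h$.

A class $\mathcal C$ of triples $(\Phi_1,\Phi_2,h)$ is *admissible* if:

- each $\Phi_i$ is $L_i$-smooth, with $L_1,L_2$ common to the class;
- it is closed under translating the argument of any one function, and under adding an affine function to any one function;
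- it is closed under the simultaneous rescaling $\varphi\mapsto\lambda^{-2}\varphi(\lambda\,\cdot)$, $\lambda>0$;
- every pointwise limit of a sequence of its oracles $(\nabla\Phi_1,\nabla\Phi_2,\mathcal P_h)$ consists of the oracles of a member.

A *standard class* consists of all $m_i$-strongly convex, $L_i$-smooth $\Phi_i$, where $0\le m_i\le L_i$, together with either all affine $h$ or all closed proper convex $h$. Standard classes are admissible, because proximal maps are exactly the nonexpansive gradients of convex functions [12].

A *problem in $\mathcal C$* is a triple in $\mathcal C$ together with any $w$. It is *solvable* if $F$ has a minimizer.

### B. The Controllers

Let $K$ be the filter
$$\dot x_K=A_Kx_K+B_K\eta,\qquad r=C_Kx_K+D_K\eta,\tag{3}$$
and put $\gamma=\nabla\Phi_1(u)+\Pi^\top\nabla\Phi_2(y)$. The loop is closed in one of two ways:
$$\begin{aligned}\text{type I:}\quad&u=r,&&a=\mathcal P_h(u-\gamma),&&\dot\eta=u-a,\\ \text{type II:}\quad&u=a,&&a=\mathcal P_h(r),&&\dot\eta=\gamma+r-a.\end{aligned}\tag{4}$$
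For indicator functions $h$, these are the controllers of [1, Props. 7, 8] without the dual variable, with the step size absorbed into the costs. The point $a$ is always feasible. Type II with $h=0$ and $K=-\varepsilon I$ is the *gradient-flow controller* (GFC) $\dot u=-\varepsilon\gamma$.

**Assumption 1.** The matrices $A$ and $A_K$ are invertible, a static $K$ being allowed, and $K(0)=-\varepsilon I$ with $\varepsilon>0$. The class $\mathcal C$ is admissible.

Write the closed loop as $\dot z=X(z)$, with $z=(x,x_K,\eta)$. The field $X$ has a Lipschitz constant $\Lambda>0$ common to all problems in $\mathcal C$, so trajectories exist for all $t\in\mathbb R$. By Lemma 5 below, equilibria correspond exactly to minimizers of $F$, and the residual $|\partial F|(a)$ is at most a constant times $\|\dot z\|$.

## III. Exact Stability Analysis

### A. Equivalent Conditions

We use the same storage function for every plant:
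$$W(z)=F(a)+\|X(z)\|^2.\tag{5}$$
It need not decrease along trajectories. As in finite-window Lyapunov methods [13], we compare it with its recent values.

**Theorem 1.** *Let Assumption 1 hold and fix either type in (4). The following are equivalent.*

*(i) For every problem in $\mathcal C$, every trajectory that is bounded on $(-\infty,0]$ is constant.*

*(ii) For every solvable problem in $\mathcal C$, all equilibria are Lyapunov stable and every trajectory converges to an equilibrium.*

*(iii) There is $T>0$ such that all trajectories of all problems in $\mathcal C$ satisfy*
$$W(z(t))+\|\dot z(t)\|^2\le\max_{t-T\le\tau\le t}W(z(\tau)).\tag{6}$$

*(iv) There is $\Gamma$ such that all trajectories of all problems in $\mathcal C$ satisfy $\|\dot z(t)\|\le\Gamma\|\dot z(0)\|$ for $t\ge0$. For solvable problems they also satisfy*
$$F(a(t))-\min F\le\frac{\Gamma R^2}{1+t},\qquad\|\dot z(t)\|\le\frac{\Gamma R}{1+t},\qquad\int_0^\infty\|\dot z\|\,dt\le\Gamma R,\tag{7}$$
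*where $R$ is the distance from $z(0)$ to the set of equilibria.*

*Among plant and filter matrices of fixed sizes satisfying Assumption 1, these conditions define an open set. When they hold, the first two quantities in (7) are $o(1/t)$ along each trajectory of a solvable problem. If also $|\partial F|^2\ge2m(F-\min F)$ with $0<m\le1$, the first two bounds gain a factor $e^{-cmt}$, with $c>0$ and $\Gamma$ independent of the problem and of $m$.*

*Proof.* See Appendix B. ∎

We call the loop *$\mathcal C$-stable* if these conditions hold. Condition (ii) asks for no uniformity over the costs. Hence any proof of (ii), by an LMI or otherwise, also yields (7).

Deriving uniform estimates from the absence of bounded solutions is a classical idea for linear systems [14]. The difficulty here is that convex costs can be almost flat, so trajectories can drift arbitrarily slowly and arbitrarily far. Lemma 7 controls this drift in backward time.

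### B. A Complete Hierarchy of Finite Tests

Call a problem and a state *normalized* if $w=0$ and, at that state,
$$a=0,\qquad\dot\eta=\gamma,\qquad\nabla\Phi_2(y)=0,\qquad\|X(z)\|=1.$$
For an integer $N\ge\Lambda$, test $N$ asks for a problem in $\mathcal C$ and states $z_0,\dots,z_{N^2}$, normalized at $z_0$, such that for $0\le k<N^2$
$$\Big\|z_{k+1}-z_k+\frac{X(z_k)}N\Big\|\le\frac{\Lambda\|X(z_k)\|}{N^2},\qquad W(z_{k+1})\le W(z_0)+1.\tag{8}$$

**Proposition 2.** *Under Assumption 1, the loop is $\mathcal C$-stable if and only if some test $N\ge\Lambda$ is infeasible. For a standard class, each test is a finite system of polynomial equations and inequalities.*

*Proof.* See Appendix C. ∎

## IV. From Multiplier Bounds to the Exact Margin

We now take the setting of [1, Prop. 4]. The matrix $A$ is Hurwitz, the controller is the GFC, $\Phi_1=h=0$, and $\Phi_2$ ranges over all convex $L$-smooth functions, where $L>0$. We exclude the trivial case $\Pi=0$.

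To obtain a standard class $\mathcal C_L$, allow $\Phi_1$ and $h$ to be affine. This changes neither (i) nor (ii). If the sum of their slopes lies in $\operatorname{ran}\Pi^\top$, it can be absorbed into $\Phi_2$. Otherwise the problem is unsolvable, and every trajectory drifts linearly along $\ker\Pi$.

Consider the possibly noncausal Zames–Falb multipliers [15]
$$M(j\omega)=1-\int_{\mathbb R}e^{-j\omega t}\mu(dt),\qquad\mu\ge0,\quad\mu(\mathbb R)<1,\quad\int t^2\mu(dt)<\infty.\tag{9}$$

**Proposition 3.** *In this setting, suppose that $\varepsilon_0>0$ and some multiplier (9) satisfies*
$$\operatorname{He}\Big[M(j\omega)\Big(I+\frac{\varepsilon_0L}{j\omega}G(j\omega)\Pi^\top\Big)\Big]\succeq0\qquad\text{for all }\omega\ne0.\tag{10}$$
*Then the loop is $\mathcal C_L$-stable for every $\varepsilon\in(0,\varepsilon_0)$.*

*Proof.* See Appendix D. ∎

Let $\varepsilon_{\rm mult}$ be the supremum of such $\varepsilon_0$. Let $\varepsilon_{\rm ZF}$ be the supremum of the gains for which the LMI of [1, Prop. 4] is feasible. Its filter $H$ is stable and rational with $\|H\|_1\le1$. We take its impulse response to be nonnegative, as the Zames–Falb inequality requires for gradients that need not be odd.

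**Corollary 4.** *In this setting, the $\mathcal C_L$-stable gains form an open interval $(0,\varepsilon^\star)$, where $0<\varepsilon^\star\le\infty$ and*
$$\varepsilon^\star\ge\varepsilon_{\rm mult}\ge\varepsilon_{\rm ZF}.\tag{11}$$
*The estimates (7) hold at every gain in this interval. If the plant matrices and $L$ are rational, an algorithm produces certified gains increasing to $\varepsilon^\star$.*

*Proof.* See Appendix E. ∎

**Remark 1.** The order $1/t$ in (7) is optimal over $\mathcal C_L$. Take $w=0$ and a unit vector $d$ with $\Pi^\top d\ne0$. Let $\Phi_2$ be the Huber function of $d^\top y$ with curvature $L$ and outer slope $\delta=1/(2\varepsilon t)$. For large $t$, the input $u(\tau)=(1-\varepsilon\delta\tau)\Pi^\top d$, with a suitable constant $x-\Pi_{xu}u=O(\delta)$, solves the loop on $[0,t]$. Here $R=O(1)$, while the cost gap and the speed at time $t$ have order $1/t$.

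## V. Examples

Both inequalities in (11) can be strict. We take $L=1$ and minimal realizations.

### A. Stability Beyond Every Multiplier

Let
$$G(s)=\frac{2}{s^2+s+2}\begin{bmatrix}s^2+1\\ s(1-s)\end{bmatrix},\qquad\Pi=\begin{bmatrix}1\\0\end{bmatrix}.$$
We claim that $\varepsilon_{\rm mult}\le1<\varepsilon^\star$.

Since $G(j)=(0,2)^\top$, the form in (10) at $\omega=1$ takes the value $(1-\varepsilon_0^2)\operatorname{Re}M(j)$ on the vector $(1,j\varepsilon_0)^\top$. This is negative for $\varepsilon_0>1$.

Now set $\varepsilon=1$ and center all signals, including $p=\nabla\Phi_2(y)$, at any equilibrium. In controllable canonical coordinates, with $\dot x_i=x_{i+1}$,
$$u=x_2+x_1+2x_0,\quad y_1=2(x_2+x_0),\quad y_2=2(x_1-x_2),\quad p_1=-(x_3+x_2+2x_1).$$
Cocoercivity gives $Q:=p_1(y_1-p_1)+y_2^2/4\ge p^\top(y-p)\ge0$. Direct expansion shows that
$$V=(x_0+x_1+x_2)^2+x_0^2+3x_1^2+x_2^2\quad\text{satisfies}\quad\dot V=-(x_3+x_1)^2-Q.$$
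Thus every equilibrium is stable, and trajectories are bounded in forward time.

On an invariant set where $\dot V=0$, the signal $x_1$ is a sinusoid of frequency one, $x_0+x_2$ is a constant $k$, and
$$0=Q=-2k(x_1+x_2)-4x_1x_2.$$
The second harmonic must vanish, so $x_1\equiv0$. LaSalle's principle and the stability of each equilibrium give (ii) at $\varepsilon=1$. The interval of stable gains is open, so $\varepsilon^\star>1$.

### B. An Infinite Gap to the LMI Bound

Let $G(s)=\big((1+100s)/(1+s/100)\big)^3$. We claim that $\varepsilon_{\rm ZF}<\varepsilon_{\rm mult}=\varepsilon^\star=\infty$.

For $\omega>0$, put $\phi=\arctan(100\omega)-\arctan(\omega/100)\in(0,\pi/2)$. The multiplier $M(s)=(0.01-s)/(100-s)$ has the form (9), with density $99.99e^{100t}$ on $t<0$. Its phase is $-\phi$, and the phase of $MG/(j\omega)$ is $2\phi-\pi/2$. Both functions have positive real part, so (10) holds at every gain.

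For causal multipliers we average over a frequency interval, as in the phase limitations of [16]. On $[1,2]$ we have $\pi/2-\phi\le0.025$. Hence, for all large $\varepsilon_0$, the phase of $1+\varepsilon_0G/(j\omega)$ lies in $[\pi-0.08,\pi)$ there. Since $\cot0.08>10$, (10) forces $\operatorname{Im}M+10\operatorname{Re}M<0$ on $[1,2]$. On the other hand,
$$\int_1^2\big(\sin\omega t+10(1-\cos\omega t)\big)\,d\omega\ge0\qquad(t\ge0).$$
For $t\le\pi/2$ the integrand is nonnegative. For $t>\pi/2$, the bound $|\int_1^2e^{j\omega t}d\omega|<0.91$ shows that the integral exceeds $10-0.91\sqrt{101}>0$. So $\int_1^2(\operatorname{Im}M+10\operatorname{Re}M)\,d\omega>0$ whenever $\mu$ is supported on $[0,\infty)$, a contradiction. By Appendix E, a solution of the LMI yields such a causal multiplier. Therefore $\varepsilon_{\rm ZF}<\infty$.

## VI. Conclusion

For the loops covered by Assumption 1, stability over a class of convex problems is equivalent to a finite-window dissipation inequality and to uniform bounds on rate and length. For the GFC with a stable plant and an output cost, the exact margin can be approached from below and can exceed all Zames–Falb bounds. Efficient relaxations of (8), general DC gains and equality constraints are not treated here.

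## Appendix

Write $\nu=\|X(z)\|$. Constants in $\lesssim$ and $O(\nu)$, and positive constants denoted $c$ or $c'$, depend only on the loop and the class unless a single trajectory is being considered. Since $\|\ddot z\|\le\Lambda\nu$ almost everywhere,
$$\nu(t)\le e^{\Lambda|t-t'|}\nu(t').\tag{12}$$

### A. Auxiliary Results

Let $\theta=0$ for type I and $\theta=1$ for type II. Put
$$n=\dot\eta-\gamma,\qquad g=\nabla f(a)+n,\qquad\xi=-\varepsilon\eta.$$
By (4), $n\in\partial h(a)$, so $g\in\partial F(a)$. Let $Z(v)$ be the state with
$$x=\Pi_{xu}v+\Pi_{xw}w,\qquad\xi=v-\theta\nabla f(v),\qquad x_K=-A_K^{-1}B_K\eta.$$

**Lemma 5.** *The equilibria are the states $Z(u^\star)$ with $u^\star\in\arg\min F$. Moreover,*
$$\|g\|\lesssim\nu,\qquad\xi=a-\theta\nabla f(a)+O(\nu),\qquad z=Z(a)+O(\nu),\tag{13}$$
$$F(v)\ge F(a)+\langle\dot\eta,v-a\rangle-c\nu^2\qquad\text{for all }v.\tag{14}$$
*Along trajectories, $W$ is locally Lipschitz and $|\dot W|\lesssim\nu^2$.*

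*Proof.* Solving (1) and (3) for $x$ and $x_K$ gives
$$x=\Pi_{xu}u+\Pi_{xw}w+O(\nu),\qquad x_K=-A_K^{-1}B_K\eta+O(\nu),\qquad r=\xi+O(\nu).$$
The difference $u-a$ equals $\dot\eta$ or $0$. Hence $u=a+O(\nu)$ and $y=\Pi a+\Pi_{yw}w+O(\nu)$, so $g=\dot\eta+\nabla f(a)-\gamma=O(\nu)$. In type I we have $r=u$, and in type II we have $r=a+g-\nabla f(a)$. This proves (13).

An equilibrium therefore has $g=0$ and $z=Z(a)$. The converse follows by substitution, using $u^\star=\mathcal P_h(u^\star-\nabla f(u^\star))$.

A convex $L$-smooth function satisfies the inexact-oracle inequality of [17],
$$\Phi(v)\ge\Phi(q')+\langle\nabla\Phi(q),v-q'\rangle-\tfrac L2\|q-q'\|^2.$$
Apply it to $\Phi_1$ with $(q,q')=(u,a)$ and to $\Phi_2$ with $(q,q')=(y,\Pi a+\Pi_{yw}w)$. Adding the subgradient inequality for $h$ gives (14).

Finally, $F(a(t'))-F(a(t))$ lies between $\langle g(t),a(t')-a(t)\rangle$ and $\langle g(t'),a(t')-a(t)\rangle$. Since $a$ is a Lipschitz function of $z$, the last claim follows. ∎

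**Lemma 6.** *A problem in $\mathcal C$ and a nonequilibrium state can be transformed into a normalized pair in $\mathcal C$. The transformation shifts trajectories, divides them by some $\lambda>0$, and divides $W$ by $\lambda^2$.*

*Every sequence of normalized pairs has a subsequence converging to a normalized pair in $\mathcal C$. The fields $X$ and, up to additive constants, the functions $W$ converge locally uniformly. This remains true if the system matrices vary and converge within Assumption 1.*

*Proof.* Let $\bar a,\bar n,\bar p$ be the values of $a,n,\nabla\Phi_2(y)$ at the state. Replace $w$ by $0$ and the costs by
$$\Phi_1(\cdot+\bar a)+\langle\bar n+\Pi^\top\bar p,\cdot\rangle,\qquad\Phi_2(\cdot+\Pi\bar a+\Pi_{yw}w)-\langle\bar p,\cdot\rangle,\qquad h(\cdot+\bar a)-\langle\bar n,\cdot\rangle.$$
Then $F$ becomes $F(\cdot+\bar a)$. Equations (4) are preserved when $u,a$ are shifted by $-\bar a$ and $r$ by $-\bar a-\theta\bar n$. A constant shift of $z$ realizes this, because $A$, $A_K$ and $K(0)$ are invertible. Now rescale with $\lambda=\nu$.

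For normalized pairs, $\nabla f(0)=g$ is bounded, so the states are bounded by (13). Also $\mathcal P_h(0)=0$, $\nabla\Phi_2(y)=0$ and $\|\nabla\Phi_1(u)\|\le1$. Arzelà–Ascoli and admissibility give a limit problem. Choose additive constants so that $\Phi_1,\Phi_2,\operatorname{env}_h$ vanish at zero. These functions then converge locally uniformly. So does $W$, because $h(a)=\operatorname{env}_h(a+n)-\|n\|^2/2$. ∎

**Lemma 7.** *Along a trajectory, let $t_k\le0$ and $a_k=a(t_k)$ satisfy $\|a_k\|\to\infty$ and $\nu(t_k)=o(\|a_k\|)$. Then $\liminf F(a_k)/\|a_k\|>0$. Consequently, if $W$ is bounded above on $(-\infty,0]$, the trajectory is bounded there.*

*Proof.* Otherwise, pass to a subsequence with $a_k/\|a_k\|\to d$ and $\limsup F(a_k)/\|a_k\|\le0$. At any fixed time, insert $v=a_k$ in (14) and divide by $\|a_k\|$. The limit gives $\langle\dot\eta,d\rangle\le0$. Hence $\langle\xi(t_k),d\rangle\le\langle\xi(0),d\rangle$.

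For each $v$, the function $F$ has an affine minorant with slope $\nabla f(v)+n(0)$. The same limit gives $\langle\nabla f(v),d\rangle\le-\langle n(0),d\rangle$ for all $v$. By (13),
$$\langle a_k,d\rangle\le\langle\xi(0),d\rangle-\theta\langle n(0),d\rangle+o(\|a_k\|).$$
This contradicts $\langle a_k,d\rangle/\|a_k\|\to1$.

If $W$ is bounded above, so is $F(a)$, and an affine minorant of $F$ gives $\nu^2=O(1+\|a\|)$. The first claim shows that $a$ is bounded. Then so are $\nu$ and, by (13), $z$. ∎

### B. Proof of Theorem 1

*Step 1: (i) implies (iii).* Suppose that (6) fails for each $T=k\in\mathbb N$. A violating trajectory is nonconstant, so we may shift time and normalize it at $t=0$. It then satisfies $W(z_k(t))\le W(z_k(0))+1$ on $[-k,0]$. Lemma 6 and continuous dependence give a limit trajectory with $\nu(0)=1$ and with $W$ bounded above on $(-\infty,0]$. By Lemma 7, this contradicts (i).

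The argument also applies when the $k$th violation belongs to a different loop, provided these loops converge to one satisfying (i). Once the equivalences are established, this proves openness.

Steps 2–6 assume (iii) and prove (iv) and the additional rate claims.

*Step 2: dissipation.* We show that for $t_0\le t_1$,
$$F(a(t_1))+\nu(t_1)^2+c\int_{t_0}^{t_1}\nu^2\le F(a(t_0))+c'\nu(t_0)^2.\tag{15}$$
We may assume $\nu>0$. Starting from $\tau_0=t_1$, use (6) to choose $\tau_{i+1}\in[\tau_i-T,\tau_i]$ with $W(z(\tau_{i+1}))\ge W(z(\tau_i))+\nu(\tau_i)^2$. On $[t_0,t_1]$, $W$ is bounded and $\nu$ is bounded away from zero. So there is a first index $J$ with $\tau_J<t_0$, and $\tau_J\ge t_0-T$.

Lemma 5 and (12) give $W(z(\tau_J))\le W(z(t_0))+c\nu(t_0)^2$ and $\int_{\tau_{i+1}}^{\tau_i}\nu^2\lesssim\nu(\tau_i)^2$. Summation proves (15).

*Step 3: comparison with the subgradient flow.* Let $S_t$ be the flow of $\dot v\in-\varepsilon\partial F(v)$ on $\operatorname{dom}\partial F$. We use the following facts [18, Thms. 3.1, 3.2]. The maps $S_t$ are nonexpansive. Orbits have speed $\varepsilon|\partial F|$, and both $F$ and $|\partial F|$ are nonincreasing along them. For $v,v'\in\operatorname{dom}\partial F$ and $t>0$,
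$$|\partial F|(S_tv)\le|\partial F|(v')+\frac{\|v-v'\|}{\varepsilon t}.\tag{16}$$

We claim that if $\nu\le\bar\nu$ on $[t_0,t_0+\tau]$, then
$$\|a(t_0+\tau)-S_\tau a(t_0)\|\lesssim\bar\nu(1+\tau)^{3/4}.\tag{17}$$
On this interval, cocoercivity of $\nabla f$ and monotonicity of $\partial h$ give
$$\|\nabla f(a(t))-\nabla f(a(t_0))\|^2\lesssim\langle g(t)-g(t_0),a(t)-a(t_0)\rangle\lesssim\bar\nu^2\tau.$$
By (13), the curve $b(t)=a(t_0)+\xi(t)-\xi(t_0)$ therefore satisfies $\|b-a\|\lesssim\bar\nu(1+\tau)^{1/2}$.

Let $v(t)=S_{t-t_0}a(t_0)$ and write $\dot v=-\varepsilon g_v$, so that $\|g_v\|\le\|g(t_0)\|\lesssim\bar\nu$. Adding (14) to the subgradient inequality at $v$ gives $\langle\dot\eta-g_v,a-v\rangle\ge-c\bar\nu^2$. Hence, almost everywhere,
$$\tfrac12\tfrac{d}{dt}\|b-v\|^2=-\varepsilon\langle\dot\eta-g_v,b-v\rangle\lesssim\bar\nu^2(1+\tau)^{1/2}.$$
Integrating from $b(t_0)=v(t_0)$ proves (17).

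*Step 4: the speed bound.* Suppose that no bound $\nu(t)\lesssim\nu(0)$, $t\ge0$, holds. Shift time to a maximum of $\nu$ on each violating interval, and normalize. This gives trajectories with
$$\nu_k(0)=1,\qquad\nu_k\le1\text{ on }[-T_k,0],\qquad\delta_k:=\nu_k(-T_k)\to0.$$
By (12), $T_k\to\infty$.

Fix $k$. For $t\in[-T_k,0]$ and $\tau\ge1$, put $\chi(t,\tau)=|\partial F|(S_\tau a(t))$. Apply (16) and (17) with $v'=S_{t-t'}a(t')$, where $t'=\max\{t-2\tau,-T_k\}$. This gives
$$\chi(t,\tau)\le c\tau^{-1/4}+\begin{cases}\chi(t-2\tau,2\tau),&t-2\tau\ge-T_k,\\ c\delta_k,&\text{otherwise.}\end{cases}$$
The recursion terminates and its errors form a geometric series, so $\chi(t,\tau)\lesssim\delta_k+\tau^{-1/4}$.

For $1\le\tau\le T_k/2$, follow the flow from $a(-2\tau)$. At flow times $\tau$ and $2\tau$, it is within $c\tau^{3/4}$ of $a(-\tau)$ and $a(0)$, respectively. In between, it travels at most $\varepsilon\tau\chi(-2\tau,\tau)$. Therefore
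$$F(a(-\tau))-F(a(0))\le\|g(-\tau)\|\,\|a(-\tau)-a(0)\|\lesssim\delta_k\tau+\tau^{3/4}.$$
By (15) and Lemma 6, a limit trajectory has $\nu(0)=1$ and $\int_{-\tau}^0\nu^2\lesssim\tau^{3/4}$ for all $\tau\ge1$.

Along this trajectory, $\nu(t_i)\to0$ for some $t_i\to-\infty$. Convexity gives
$$F(a(t_i))\le F(a(0))+c\nu(t_i)\|a(t_i)-a(0)\|.$$
By Lemma 7 the sequence $a(t_i)$ is bounded, so $\limsup F(a(t_i))\le F(a(0))$. Then (15) on $[t_i,0]$ forces $\nu(0)=0$, a contradiction.

*Step 5: rates.* Let the problem be solvable, and let $Z(u^\star)$ be an equilibrium at distance $R$ from $z(0)$. Put $E=F(a)-\min F+\nu^2$. By (13) and Lipschitz continuity, $\nu(0)\lesssim R$ and $E(0)\lesssim R^2$. By (15),
$$E(t_1)+\int_{t_0}^\infty\nu^2\lesssim E(t_0)\qquad(t_0\le t_1).\tag{18}$$

The convex function $U(\xi)=\frac12\|\xi\|^2-\theta\operatorname{env}_h(\xi)$ is $1$-smooth and satisfies $\nabla U(\xi)=a+O(\nu)$. In particular, $\nabla U(\xi^\star)=u^\star$ at the equilibrium. As in mirror descent, consider the Bregman distance
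$$V=U(\xi)-U(\xi^\star)-\langle u^\star,\xi-\xi^\star\rangle\ge0.$$
We have $V(0)\lesssim R^2$, and (14) gives
$$\dot V=-\varepsilon\langle\dot\eta,\nabla U(\xi)-u^\star\rangle\le-\varepsilon(F(a)-\min F)+c\nu^2.$$
Hence $\int_0^\infty E\lesssim R^2$. By (18) and Step 4,
$$tE(t)\lesssim\int_{t/2}^tE,\qquad t\nu(t)^2\lesssim\int_{t/2}^t\nu^2\lesssim E(t/2).\tag{19}$$
Together with $E\lesssim R^2$, this proves the first two bounds in (7) and both $o(1/t)$ claims.

If $|\partial F|^2\ge2m(F-\min F)$, then $mE\lesssim\nu^2$. So (18) gives $m\tau E(t+\tau)\lesssim E(t)$, and $E$ halves over a time of order $1/m$. Therefore $E(t)\lesssim e^{-cmt}E(t/2)$. Combining this with (19) gives the exponential factors.

*Step 6: length.* We adapt the mean-width argument of [9], [10]. For $v\in\operatorname{dom}\partial F$, define
$$\Theta(v)=\int_{\|\vartheta\|\le2}\ \sup_{t\ge0}\,\langle\vartheta,S_tv\rangle\,d\vartheta.$$
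This function is nonnegative and vanishes at $u^\star$. It is Lipschitz because the $S_t$ are nonexpansive. We claim that
$$\|v-S_\tau v\|\lesssim\Theta(v)-\Theta(S_\tau v).\tag{20}$$
Write $v_t=S_tv$ and $v-v_\tau=\ell e$, with $\ell>0$ and $\|e\|=1$. For $t\le t'$ we have $\frac12\frac d{dt}\|v_t-v_{t'}\|^2\le\varepsilon(F(v_{t'})-F(v_t))\le0$. Thus $\|v_t-v_{t'}\|\le\|v-v_{t'}\|$, which implies
$$\langle v_t-v,v_{t'}-v\rangle\ge0\quad(t,t'\ge0),\qquad\langle v_t-v,e\rangle\le-\ell/2\quad(t\ge\tau).$$

Consider the closed convex hull of the unit vectors in the directions $v_t-v\neq0$. By Carathéodory's theorem and the first inequality, all its points have norm at least $\rho=(n_u+1)^{-1/2}$. The unit vector $q$ along its point of least norm therefore satisfies $\langle q,v_t-v\rangle\ge\rho\|v_t-v\|$.

Every $\vartheta$ within distance $\rho/2$ of $-q+\rho e/2$ then has $\|\vartheta\|\le2$ and $\langle\vartheta,v_t-v\rangle\le-\rho\ell/4$ for $t\ge\tau$. Replacing $v$ by $v_\tau$ lowers the integrand of $\Theta$ by at least $\rho\ell/4$ on this ball, and raises it nowhere. This proves (20).

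Let $t_k=2^k$ and $d_k=\|a(t_{k+1})-a(t_k)\|$ for $k\ge0$. Step 5 and (17) give $\|a(t_{k+1})-S_{t_k}a(t_k)\|\lesssim R2^{-k/4}$. By (20),
$$d_k\le c\big(\Theta(a(t_k))-\Theta(a(t_{k+1}))\big)+c'R2^{-k/4}.$$
Since $\Theta(a(1))\lesssim R$, it follows that $\sum_kd_k\lesssim R$.

Put $\sigma_k=t_k\nu(t_k)$. Step 4, (15) and convexity give
$$\sigma_{k+1}^2\lesssim t_k\int_{t_k}^{t_{k+1}}\nu^2\lesssim\sigma_k\big(d_k+\nu(t_k)\big).$$
Hence $\sigma_{k+1}\le\sigma_k/2+c(d_k+\nu(t_k))$, and $\sum_k\sigma_k\lesssim R$. By Step 4 again, $\int_0^\infty\nu\lesssim\nu(0)+\sum_k\sigma_k\lesssim R$.

*Step 7: (iv) implies (ii).* A trajectory of finite length converges, and its limit is an equilibrium. Moreover, $\|z(t)-z^\star\|\le(1+\Gamma)\|z(0)-z^\star\|$ for every equilibrium $z^\star$ and all $t\ge0$.

*Step 8: (ii) implies (i).* Suppose that a nonconstant trajectory is bounded in backward time. Its $\alpha$-limit set contains no equilibrium, since Lyapunov stability would force the trajectory to equal that equilibrium. So some problem in $\mathcal C$ has a nonempty compact invariant set $\Omega$ without equilibria.

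Among all such problems, choose one that maximizes the dimension of the subspace $\mathcal L$ of directions along which $F$ is constant. By (ii), it is unsolvable. A minimizing sequence in $\mathcal L^\perp$ is therefore unbounded, and it yields a unit recession direction $d\perp\mathcal L$ of $F$.

Write $(\varphi_1,\varphi_2,\varphi_3)=(\Phi_1,\Phi_2,h)$ and $(d_1,d_2,d_3)=(d,\Pi d,d)$. Let $\beta_i$ be the recession slope of $\varphi_i$ along $d_i$. By [19, §§8–9], the $\beta_i$ are finite with $\sum_i\beta_i\le0$, every subgradient $p_i$ of $\varphi_i$ satisfies $\langle p_i,d_i\rangle\le\beta_i$, and
$$\varphi_i^\lambda=\varphi_i(\cdot+\lambda d_i)-\lambda\beta_i$$
is nonincreasing in $\lambda$.

With $(p_1,p_2,p_3)=(\nabla\Phi_1(u),\nabla\Phi_2(y),n)$, we get $\langle\dot\eta,d\rangle=\sum_i\langle p_i,d_i\rangle\le0$. Replace $\Omega$ by the $\omega$-limit set of one of its points, on which $\langle\eta,d\rangle$ is constant. Then $\sum_i\beta_i=0$, and $\langle p_i,d_i\rangle=\beta_i$ throughout $\Omega$.

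Let $p_i\in\partial\varphi_i(q_i)$ be any oracle evaluation on $\Omega$. For $\lambda\ge0$ we have $\varphi_i^\lambda\ge\varphi_i(q_i)+\langle p_i,\cdot-q_i\rangle$, with equality at $q_i$. So the closure $\bar\varphi_i$ of $\inf_\lambda\varphi_i^\lambda$ is proper, and $p_i\in\partial\bar\varphi_i(q_i)$. As $\lambda\to\infty$, the smooth costs and the Moreau envelopes converge pointwise, hence so do their gradients [19, Thm. 25.7]. The limit problem thus belongs to $\mathcal C$ and has the same vector field on $\Omega$.

Each $\bar\varphi_i$ is affine along $d_i$ with slope $\beta_i$, so the new objective is constant along $d$. It also remains constant along $\mathcal L$. Indeed, for a direction in $\mathcal L$, the two opposite recession slopes of each $\varphi_i$ have a nonnegative sum, and the three sums add to zero. Each $\varphi_i$ is therefore affine in the corresponding direction with a fixed slope, and this passes to the limit. We have contradicted the maximality of $\dim\mathcal L$. ∎

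### C. Proof of Proposition 2

Sample a normalized trajectory at the times $-k/N$. By (12) and the inequality $e^\tau-1-\tau\le\tau^2$ on $[0,1]$, the samples satisfy the first inequality in (8). If test $N$ is infeasible, some sample violates the second. By Lemma 6, (6) then holds with $T=N$.

Conversely, suppose that all tests are feasible. By Lemma 6, their normalized pairs have a convergent subsequence. The first inequality in (8) gives $\|X(z_{k+1})\|\le(1+2\Lambda/N)\|X(z_k)\|$. The polygons through $(-k/N,z_k)$ are therefore locally equi-Lipschitz, with consistency error $O(1/N)$. They converge to the backward trajectory of the limit pair. On it, $W$ is bounded above and $\nu(0)=1$. By Lemma 7, (i) fails.

Finally, (8) involves only finitely many values and subgradients of the costs, because $a=\mathcal P_h(\sigma)$ means $\sigma-a\in\partial h(a)$. By [20, Thm. 4], finitely many points, subgradients and values $(q_i,p_i,\varphi_i)$ come from a closed proper convex $L$-smooth function if and only if
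$$\varphi_i\ge\varphi_k+\langle p_k,q_i-q_k\rangle+\frac{\|p_i-p_k\|^2}{2L}\qquad\text{for all }i,k.$$
Here $0<L\le\infty$, and $L=\infty$ means that no smoothness is required. For affine functions, drop the last term and impose $p_i=p_k$. Strong convexity is handled by subtracting a quadratic. ∎

### D. Proof of Proposition 3

We verify (i). Let a trajectory be bounded on $(-\infty,0]$, and absorb $w$ into $\Phi_2$. Choose $L<L'<L_0:=\varepsilon_0L/\varepsilon$.

*Extension to a bounded trajectory.* Let $\mathbb B$ be a closed ball containing $y(t)$ for all $t\le0$, and let $\rho>\sup_{\mathbb B}\|\nabla\Phi_2\|$. Let $\Phi$ be the infimal convolution of $\Phi_2+\frac{L'-L}2\operatorname{dist}(\cdot,\mathbb B)^2$ with $\rho\|\cdot\|$. Its conjugate is a finite $1/L'$-strongly convex function restricted to the ball of radius $\rho$. So $\Phi$ is $L'$-smooth, $\rho$-Lipschitz and coercive, and $\nabla\Phi=\nabla\Phi_2$ on $\mathbb B$.

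Continue the trajectory for $t\ge0$ with the cost $\Phi$. Then $\dot u$ is bounded. The error $e=x-\Pi_{xu}u$ obeys $\dot e=Ae-\Pi_{xu}\dot u$, so it is bounded too. The component of $u$ in $\ker\Pi$ is constant, and
$$\tfrac12\tfrac d{dt}\|u\|^2=-\varepsilon\langle\nabla\Phi(y),y-Ce\rangle\le-\varepsilon\big(\Phi(y)-\Phi(0)-\rho\|Ce\|\big)$$
is negative for large $\|\Pi u\|$. The trajectory is thus bounded on $\mathbb R$, and the new problem is solvable.

*A lower bound.* Center $u$ and $y$ at an optimum, and subtract from $\Phi$ its tangent there. This does not change the dynamics. Put
$$p=\nabla\Phi(y),\qquad b=y-p/L',\qquad\psi=\Phi(y)-\|p\|^2/(2L').$$
The inequality displayed in Appendix C gives
$$0\le\psi\le\langle p,b\rangle,\qquad\langle p(t),b(t)-b(t')\rangle\ge\psi(t)-\psi(t').$$
With $Mb=b-\mu*b$ and $J=[t_0,t_1]$, it follows that
$$\int_J\langle p,Mb\rangle\ge\int\mu(d\tau)\Big(\int_{t_1-\tau}^{t_1}\psi-\int_{t_0-\tau}^{t_0}\psi\Big).\tag{21}$$

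*An upper bound.* Let $M_0=1-\mu(\mathbb R)>0$. We have $y=\Pi u+Ce$, $\dot u=-\varepsilon\Pi^\top p$, and
$$e(t)=-\int_0^\infty e^{A\tau}\Pi_{xu}\dot u(t-\tau)\,d\tau,\qquad(Mu-M_0u)(t)=\int\mu(d\tau)\int_0^\tau\dot u(t-\sigma)\,d\sigma.$$
Hence $Mb=M_0\Pi u+\kappa*p$, where $\kappa$ is a finite matrix-valued measure with finite first moment and
$$\hat\kappa(j\omega)=-M\Big(\frac{\varepsilon G\Pi^\top}{j\omega}+\frac I{L'}\Big)+\frac{\varepsilon M_0\Pi\Pi^\top}{j\omega}.$$
The last term is skew-Hermitian. By (10) and $\operatorname{Re}M\ge M_0$, we obtain $\operatorname{He}\hat\kappa\preceq-\delta I$ with $\delta=M_0(1/L'-1/L_0)>0$.

Apply Parseval's identity to $p\mathbf 1_J$ and combine with (21):
$$\delta\int_J\|p\|^2+\frac{M_0}{2\varepsilon}\big(\|u(t_1)\|^2-\|u(t_0)\|^2\big)\le\mathcal E_J.\tag{22}$$
Here $\mathcal E_J$ is the modulus of the right side of (21) plus
$$\int|\kappa|(d\tau)\int_{t\in J,\ t-\tau\notin J}\|p(t)\|\,\|p(t-\tau)\|\,dt.$$
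The finite first moments make $\mathcal E_J$ bounded uniformly in $J$. If $p\to0$ at $\pm\infty$, then also $\psi\to0$, and dominated convergence gives $\mathcal E_J\to0$ as $J\uparrow\mathbb R$.

*Conclusion.* By (22), $p$ is square integrable. It is also uniformly continuous, so $p\to0$ and $e\to0$ at $\pm\infty$. A limit point of $u$ at $-\infty$ is therefore an optimum at which $\nabla\Phi$ vanishes. Center at that optimum instead, which leaves $p$ unchanged. In (22), let $t_1\to\infty$ and let $t_0\to-\infty$ along a sequence with $u(t_0)\to0$. This gives $p\equiv0$. Hence $\dot u\equiv0$ and $e\equiv0$, so the trajectory is constant. ∎

### E. Proof of Corollary 4

Reducing the gain is equivalent to multiplying $\Phi_2$ by a factor in $(0,1)$, which preserves $\mathcal C_L$. The stable gains therefore form an interval starting at zero. It is open by Theorem 1. It is nonempty because $\operatorname{He}[G\Pi^\top/(j\omega)]=\operatorname{He}[(G-\Pi)\Pi^\top/(j\omega)]$ is bounded, so that (10) holds with $M=1$ at small gains. Proposition 3 gives $\varepsilon^\star\ge\varepsilon_{\rm mult}$.

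For the second inequality, write the LMI of [1, Prop. 4] as
$$2\zeta^\top\mathcal X(\mathcal A\zeta+\mathcal Bp)+2\lambda p^\top\psi_1\le0\quad\text{for all }(\zeta,p),\qquad\mathcal X\succ0,\quad\lambda>0.$$
Here $\dot\zeta=\mathcal A\zeta+\mathcal Bp$, with $\zeta=(u,e,x_H)$, realizes the centered loop and the filter $\psi_1=M[Ly-p]$, where $M=1-H$. Substituting $\zeta=(j\omega I-\mathcal A)^{-1}\mathcal Bp$ gives (10) with $\varepsilon_0=\varepsilon$. For $M$ to have the form (9), it remains to show that $M(0)>0$.

Choose $u_0=\Pi^\top d\ne0$, and let $\zeta_0\in\ker\mathcal A$ have first component $u_0$. The semidefinite form vanishes at $(\zeta_0,0)$, so this vector lies in its kernel:
$$\mathcal A^\top\mathcal X\zeta_0=0,\qquad\mathcal B^\top\mathcal X\zeta_0+\lambda M(0)L\Pi u_0=0.$$
Since the plant and $H$ are stable, the first equation gives $\mathcal X\zeta_0=(k,0,0)$ for some $k$. The second gives $\varepsilon\Pi k=\lambda M(0)L\Pi u_0$. Hence
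$$0<\zeta_0^\top\mathcal X\zeta_0=d^\top\Pi k=\lambda M(0)L\|u_0\|^2/\varepsilon,$$
as required.

For rational data and a rational gain, a rational $\Lambda$ is computable, and each test (8) is decidable by the Tarski–Seidenberg theorem. Enumerate all pairs of a positive rational gain and an integer $N\ge\Lambda$, and record the largest gain certified so far. By Proposition 2, these records increase to $\varepsilon^\star$. ∎
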